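# Sharp error estimates for a finite volume scheme for the two-dimensional tridomain model with $L^2$ data

Claude

*Autonomous unpublished manuscript*

*Keywords:* Tridomain model; Finite volume approximation; Nonsmooth data; Sharp error estimates; Optimal control

**Abstract.** We study the implicit finite volume scheme of Ainseba, Bendahmane and Ruiz-Baier for the tridomain equations with FitzHugh–Nagumo kinetics on a plane polygon. Initial values and stimuli are only square integrable. The meshes are shape regular with a coercive discrete gradient; coercivity is automatic for triangles. For bounded measurable conductivities we obtain strong convergence and an error bound that is uniform on bounded sets of data. For Lipschitz conductivities and small $\varepsilon=h+\sqrt{\Delta t}$, the error in the transmembrane potential is $O(\varepsilon|\log\varepsilon|^{1/2})$ in the space-time $L^2$ norm, and the energy error away from the initial time is $O(\varepsilon^{1/2})$. The domain need not be convex, and $h$ and $\Delta t$ are unrelated. Examples on a square, the second on quasi-uniform meshes, show that both rates are sharp, including the logarithm. The optimal value of the associated control problem is approximated to order $\varepsilon$.

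## 1. Introduction

### 1.1. Scope

The tridomain equations describe a thin layer of cardiac tissue in contact with a conducting bath. Ainseba, Bendahmane and Ruiz-Baier [1] used them as state equations in a defibrillation problem whose control is the bath current. Their main result [1, Theorem 4.1] states that, for $L^2$ initial values and stimuli, a subsequence of finite volume solutions converges to a weak solution. The convergence is strong in $L^2$ for the transmembrane potential and weak for the other unknowns. No rate is given.

The cost functional bounds the control only in $L^2$. It is therefore natural to ask for the largest error that the scheme can commit on a ball of $L^2$ data. We determine its order for Lipschitz conductivities, a class which contains the $C^1$ case. Two effects govern the answer.

- The cubic ionic current is scaling critical for $L^2$ initial values in two dimensions. It can absorb a charge of order $\varepsilon=h+\sqrt{\Delta t}$ in an unresolved initial layer. The spreading of this defect produces the rate $\varepsilon|\log\varepsilon|^{1/2}$.
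- Under unequal anisotropy, a current applied inside the bath acts on the transmembrane potential partly as a boundary source. This limits the energy error to order $\varepsilon^{1/2}$.

Regarding earlier work, convergence for bidomain models has been proved for Galerkin methods [21], for finite volume methods [3,5], and for a bidomain-bath control problem [4]. Our convergence statement is a counterpart of those results; the new contribution consists in the rates and their sharpness. Error estimates for monodomain and FitzHugh–Nagumo systems with more regular solutions are given in [9,11]. Meidner and Vexler [20] obtain optimal estimates for scalar semilinear equations with bounded solutions on convex domains. Droniou et al. [13] prove quasi-optimality of nonconforming schemes under minimal regularity, for linear problems. Order barriers for semilinear problems with nonsmooth data go back to [16]. Critical $L^2$ initial values have been treated for finite element approximations of the two-dimensional Navier–Stokes equations in [17,18]. We know of no earlier rate for the nonlinear bidomain or tridomain equations with general $L^2$ data.

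Several of our tools are borrowed. The reduction to one self-adjoint operator follows [7,10], and the passage from resolvent estimates to nonsmooth data estimates is classical [23]. Taking time norms before summing over frequencies is an idea of Chemin and Lerner [8]. Our Gronwall lemma uses a kernel iteration familiar from Schrödinger perturbations [6].

Section 2 collects properties of the state equations. Section 3 presents the scheme and the main results. The linear error analysis is carried out in Section 4 and the nonlinear one in Section 5. Section 6 contains the lower bounds, Section 7 treats the control problem, and Section 8 concludes.

### 1.2. The two-dimensional tridomain model

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon and $\Omega_T=\Omega\times(0,T)$. The unknowns are the intracellular, extracellular and bath potentials $u_i,u_e,u_s$, the transmembrane potential $v=u_i-u_e$, and the recovery variable $w$. After division by the capacitance per unit volume, the model of [1] reads

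$$
\begin{aligned}
&\partial_tv-\nabla\cdot(M_i\nabla u_i)+\mu\big(v(v-1)(v-\theta)+w\big)=I_i,\\
&\partial_tv+\nabla\cdot(M_e\nabla u_e)+\mu\big(v(v-1)(v-\theta)+w\big)=I_e+\gamma(u_e-u_s),\\
&-\nabla\cdot(M_s\nabla u_s)=I_s+\gamma(u_e-u_s),\\
&\partial_tw=av-bw,
\end{aligned}\tag{1.1}
$$

with $M_j\nabla u_j\cdot\mathbf n=0$ on $\partial\Omega$, $v(0)=v_0$ and $w(0)=w_0$. Here $\mu,\gamma>0$, $b\ge0$ and $a,\theta\in\mathbb R$. The tensors $M_j$ are symmetric, bounded, measurable and uniformly positive definite. Where indicated, we also assume

**(L)** the tensors $M_i,M_e,M_s$ are Lipschitz continuous.

A *stimulus* is a square integrable triple $I=(I_i,I_e,I_s)$ with $\int_\Omega(I_i-I_e+I_s)\,dx=0$, for a.e. $t$ if it depends on time. This condition is necessary for solvability and follows from [1, (1.5)]. The data satisfy, for a fixed $R>0$,

$$
\Theta:=\|v_0\|_{L^2(\Omega)}+\|w_0\|_{L^2(\Omega)}+\|I\|_{L^2(\Omega_T)}\le R.\tag{1.2}
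$$

## 2. Preliminaries and regularity of the state equations

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $\|\cdot\|_T$ for the norm of $L^2(\Omega_T)$. Further, $L^p(X)=L^p(0,T;X)$ and $H^{-r}=(H^r(\Omega))'$. Constants $C,c>0$ may depend on $\Omega$, $T$, $R$, the coefficients and the mesh constants of Section 3. We use the Gagliardo–Nirenberg inequalities

$$
\|\varphi\|_{L^4}^2\le C\|\varphi\|\,\|\varphi\|_{H^1},\qquad \|\varphi\|_{L^6}^3\le C\|\varphi\|\,\|\varphi\|_{H^1}^2.\tag{2.1}
$$

Let $\mathcal V=H^1(\Omega)^3/\mathbb R(1,1,1)$. When a representative of $U=(u_i,u_e,u_s)$ is needed, we take $\int_\Omega u_e=0$. Put $BU=u_i-u_e$ and

$$
\begin{aligned}
\mathfrak a(U,\Phi)&=\sum_{j=i,e,s}(M_j\nabla u_j,\nabla\varphi_j)+\gamma(u_e-u_s,\varphi_e-\varphi_s)+(BU,B\Phi),\\
\langle I,\Phi\rangle&=(I_i,\varphi_i)-(I_e,\varphi_e)+(I_s,\varphi_s).
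\end{aligned}
$$

By Poincaré's inequality, $\|U\|_{\mathcal V}=\mathfrak a(U,U)^{1/2}$ is equivalent to the $H^1$ norm. We define four operators.

- $\mathcal E\varphi\in\mathcal V$ is the element $\mathfrak a$-orthogonal to $\ker B$ with $B\mathcal E\varphi=\varphi$.
- $WI\in\ker B$ satisfies $\mathfrak a(WI,\Phi)=\langle I,\Phi\rangle$ for all $\Phi\in\ker B$.
- $A\ge1$ is the self-adjoint operator in $L^2(\Omega)$ given by the form $\mathfrak a(\mathcal E\cdot,\mathcal E\cdot)$ on $H^1$.
- $FI\in H^{-1}$ is given by $\langle FI,\varphi\rangle=\langle I,\mathcal E\varphi\rangle$.

Both $A^{-1}$ and $F$ are compact, and $\|A^{r/2}\varphi\|\simeq\|\varphi\|_{H^r}$ for $|r|\le1$. If $I=(g,g,0)$, then $WI=0$ and $FI=g$. The *linear problem with data* $(z_0,I,G)$ is

$$
z'+Az=FI+G,\qquad z(0)=z_0,\qquad Z=\mathcal Ez+WI.\tag{2.2}
$$

Set $f(v)=\mu v(v-1)(v-\theta)-v$, so that $f(0)=0$ and $f'\ge-c_0$ for some $c_0>0$. Put $N=f(v)+\mu w$. Test (1.1) with $(\varphi_i,-\varphi_e,\varphi_s)$, taking $\Phi$ first in $\ker B$ and then in the range of $\mathcal E$. The first three equations then say that $U$ solves (2.2) with data $(v_0,I,-N)$. The system for $(v,w)$ is a Lipschitz perturbation of a monotone one. It has a unique weak solution with $v\in C([0,T];L^2)\cap L^2(H^1)$; see [1, Theorem 2.1] and [19, Chapter 2].

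**Lemma 2.1.** *Let $g\in L^2(\Omega)$ and $\mathfrak a(U,\Phi)=\langle I,\Phi\rangle+(g,B\Phi)$ for all $\Phi\in\mathcal V$. There is $p>2$ such that*

$$\|U\|_{W^{1,p}}\le C(\|I\|+\|g\|_{H^{-2/p}}).\tag{2.3}$$

*Under* (L) *there is $\nu\in(\frac12,1)$ such that*

$$\|U\|_{H^{1+\nu}}\le C(\|I\|+\|g\|_{H^{\nu-1}}),\tag{2.4}$$

*and moreover*

$$|\langle FI,\varphi\rangle|\le C\|I\|\,\|\varphi\|^{1/2}\|\varphi\|_{H^1}^{1/2}.\tag{2.5}$$

**Proof.** Consider the scalar Neumann problem

$$(M\nabla u,\nabla\varphi)+(u,\varphi)=\langle g,\varphi\rangle+(\mathbf g,\nabla\varphi),\qquad\varphi\in H^1.$$

Each component of $U$ solves such a problem with $\mathbf g=0$, up to zero-order terms bounded in $L^2$ by $C\|U\|_{\mathcal V}\le C(\|I\|+\|g\|_{H^{-1}})$. By Gröger's theorem [14], the solution operator maps $(W^{1,p'})'$ boundedly into $W^{1,p}$ for $p>2$ close to $2$. Since $W^{1,p'}\subset H^{2/p}$, this gives (2.3).

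For (2.4) it suffices to prove

$$\|u\|_{H^{1+\nu}}\le C(\|g\|_{H^{\nu-1}}+\|\mathbf g\|_{H^\nu}).\tag{2.6}$$

We use the shift theorem for the Neumann Laplacian on a polygon with largest angle $\omega$ [12, §23]. It states that, for $\frac12<\nu<\min(1,\pi/\omega)$, a source in $H^{\nu-1}$ and Neumann data in $H^{\nu-1/2}$ on each side give a solution in $H^{1+\nu}$, with the corresponding estimate. Green's formula and a linear change of variables yield (2.6) for constant $M$. By uniform ellipticity, one $\nu$ serves for all the matrices $M(x_0)$, $x_0\in\overline\Omega$.

Let $\chi_r$ be a cutoff at scale $r$ around $x_0$. Multiplication by $\chi_r(M-M(x_0))$ has norm $O(r)$ on $L^2$ and $O(1)$ on $H^1$, hence $O(r^{1-\nu})$ on $H^\nu$. By a Neumann series, (2.6) holds for $M(x_0)+\chi_r(M-M(x_0))$ if $r$ is small. Apply this to $\chi u$, where $\chi$ runs through a finite partition of unity subordinate to the sets $\{\chi_r=1\}$. The commutator terms $uM\nabla\chi\in H^1$ and $M\nabla u\cdot\nabla\chi\in L^2$ are controlled by $\|u\|_{H^1}$. This proves (2.6).

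Finally, write $WI=(\psi,\psi,\psi_s)$. Then $\psi$ solves a Neumann problem for $M_i+M_e$ with an $L^2$ source. Choosing $\nu$ admissible for this tensor too, we get $\|\psi\|_{H^{1+\nu}}\le C\|I\|$. Since $\mathcal E\varphi-(\varphi,0,0)\in\ker B$,

$$\langle FI,\varphi\rangle=(I_i,\varphi)-(M_i\nabla\psi,\nabla\varphi).\tag{2.7}$$

Green's formula bounds this by $C\|I\|(\|\varphi\|_{H^{1-\nu}}+\|\varphi\|_{L^2(\partial\Omega)})$. Interpolation and the multiplicative trace inequality give (2.5). □

**Lemma 2.2.** *For $1\le q\le2\le r\le\infty$ we have $\|e^{-tA}\|_{L^q\to L^r}\le Ct^{-(1/q-1/r)}$.*

**Proof.** Applying (2.3) to $U=\mathcal Ez$, $g=Az$ gives $\|z\|_{W^{1,p}}\le C\|A^{1-1/p}z\|$. Also $\|z\|_{L^\infty}\le C\|z\|^{1-\kappa}\|z\|_{W^{1,p}}^\kappa$ with $\kappa(1-1/p)=1/2$. Hence $\|e^{-tA}\|_{L^2\to L^\infty}\le Ct^{-1/2}$. The other cases follow by duality, interpolation and composition. □

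For nonnegative functions on $(0,T)$ we use the following norms of the Lorentz spaces $L^{2,\infty}$ and $L^{2,1}$:

$$[y]=\sup_{\mathcal O\subset(0,T),\ |\mathcal O|>0}|\mathcal O|^{-1/2}\int_{\mathcal O}y\,dt,\qquad \|m\|_{2,1}=\int_0^\infty|\{m>\lambda\}|^{1/2}d\lambda .$$

For a function $z(t,x)$, the symbol $[z]$ refers to $y(t)=\|z(t)\|$. Let $k(t)=t^{-1/2}$, and let $*$ denote convolution over $(0,t)$. Then

$$[y]\le\|y\|_{L^2},\qquad\int_0^Tmy\,dt\le\|m\|_{2,1}[y],\qquad[k*y]\le2\|y\|_{L^1}.\tag{2.8}$$

The decreasing rearrangement of $y$ is at most $[y]t^{-1/2}$. Therefore

$$\|y\|_{L^2}\le\varepsilon\|y\|_{L^\infty}+C|\log\varepsilon|^{1/2}[y],\qquad0<\varepsilon\le\tfrac12.\tag{2.9}$$

We also set $|||z|||=\|z\|_{L^\infty(L^2)}+\|A^{1/2}z\|_T$ and $m_z(t)=\|z(t)\|_{L^4}^2$.

**Lemma 2.3.** *The solution of* (2.2) *satisfies*

$$|||z|||+\|m_z\|_{2,1}^{1/2}\le C\big(\|z_0\|+\|I\|_T+\|G\|_{L^1(L^2)}\big).\tag{2.10}$$

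*The solution of* (1.1) *satisfies*

$$|||v|||+\|w\|_{L^\infty(L^2)}+\|v\|_{L^3(L^6)}+\|N\|_{L^1(L^2)}+\|m_v\|_{2,1}^{1/2}\le C\Theta.\tag{2.11}$$

**Proof.** Expand in eigenfunctions of $A$, with eigenvalues $\lambda_n$. The scalar energy estimate gives

$$\|z_n\|_{L^\infty}+\lambda_n^{1/2}\|z_n\|_{L^2}\le C\big(|z_{0,n}|+\lambda_n^{-1/2}\|(FI)_n\|_{L^2}+\|G_n\|_{L^1}\big).$$

By Minkowski's inequality, the $\ell^2$ norm of the right side is bounded by the right side of (2.10). The embedding $H^{1/2}\subset L^4$ gives $m_z\le C\sum_n\lambda_n^{1/2}z_n^2$. By Cauchy–Schwarz, $\|z_n^2\|_{2,1}\le\|z_n\|_{L^\infty}\|z_n\|_{L^2}$. Summation proves (2.10).

Test the nonlinear equations with $v$ and $w$ and use $f(v)v\ge-c_0v^2$. Gronwall's inequality bounds the first two terms of (2.11). The next two follow from (2.1) and $|N|\le C(|v|+|v|^3+|w|)$. The last follows from (2.10). □

**Lemma 2.4.** *Let $m,y,y_0\ge0$, $\|m\|_{2,1}\le K$ and $my\in L^1$. If $y\le y_0+k*(my)$ a.e., then $y\le y_0+C_K\,k*(my_0)$ a.e.*

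**Proof.** For disjoint intervals $\mathcal O_l$, Minkowski's inequality gives $\sum_l\|m\mathbf 1_{\mathcal O_l}\|_{2,1}^2\le K^2$. We can thus divide $(0,T)$ into at most $1+144K^2$ consecutive intervals with $\|m\mathbf 1_{\mathcal O_l}\|_{2,1}\le1/12$. By (2.8), $\int_{\mathcal O_l}|t-r|^{-1/2}m(r)\,dr\le1/4$ for every $t$. We also have

$$k(t-r)k(r-t')\le k(t-t')\big(k(t-r)+k(r-t')\big),\qquad t'<r<t.\tag{2.12}$$

Define $k_1(t,t')=k(t-t')$ and $k_{n+1}(t,t')=\int_{t'}^tk(t-r)m(r)k_n(r,t')\,dr$. Fix $t'$ and $n_0$. Put $q(t)=\sum_{n\le n_0}k_n(t,t')/k(t-t')$ for $t>t'$, and $q=0$ otherwise. By (2.12), $q$ is bounded and

$$q(t)\le1+\int_{t'}^t\big(k(t-r)+k(r-t')\big)m(r)q(r)\,dr.$$

The numbers $q_l=\sup_{\mathcal O_l}q$ satisfy $q_l\le1+\frac12\sum_{j\le l}q_j$, so $q_l\le2^l$. Hence $\sum_nk_n(t,t')\le C_Kk(t-t')$. Now iterate the assumed inequality. The remainders $\int_0^tk_n(t,t')(my)(t')\,dt'$ tend to zero wherever $k*(my)$ is finite. □

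**Lemma 2.5.** *Under* (L), *$\|N\|_{L^2(t_0,T;L^2)}\le Ct_0^{-1/2}$ for $0<t_0<T$.*

**Proof.** By (2.5) and duality, $\|e^{-tA}FI\|\le Ct^{-1/4}\|I\|$. Lemma 2.2 then gives $\|e^{-tA}FI\|_{L^6}\le Ct^{-7/12}\|I\|$. Put $y=\|v\|_{L^6}$, so that $\|N\|_{L^{3/2}}\le C(1+m_v)y+C$. Duhamel's formula and Lemma 2.2 yield

$$y\le Ct^{-1/3}+y_1+k*(my),\qquad m=C(1+m_v),\quad y_1=C+C\,t^{-7/12}*\|I\|.$$

Since $t^{-7/12}\in L^{3/2}$, Young's inequality gives $\|y_1\|_{L^6}\le C$. Thus $\|my_1\|_{L^{3/2}}\le C$, and $\|k*(my_1)\|_{L^6}\le C$ by the Hardy–Littlewood–Sobolev inequality. From $r^{-1/3}\le t^{1/6}k(r)$ for $r<t$, together with (2.12) and (2.8), we get $k*(mt^{-1/3})\le Ct^{-1/3}$. Lemma 2.4 now gives $\|y\|_{L^6(t_0,T)}\le Ct_0^{-1/6}$, which proves the claim. □

## 3. Finite volume approximation

We recall the construction of [1,2]. The domain is partitioned edge to edge into convex polygons $D$, called diamonds, with centres $x_D\in D$. Let $h$ be their largest diameter. Joining $x_D$ to the vertices of $D$ gives triangles, called sub-diamonds. Joining $x_D$ to the edge midpoints gives the control volumes $K$, one for each interior or boundary vertex $x_K$. Let $X_h$ be the space of functions that are constant on control volumes. Let $P$ and $\Pi$ denote averaging over control volumes and over diamonds, respectively, and put $Q=1-\Pi$.

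Write each $x_D$ as a fixed convex combination of the vertices of $D$. For $\varphi\in X_h$, let $\hat\varphi$ be continuous and affine on sub-diamonds, with value $\varphi_K$ at $x_K$ and the same convex combination of these values at $x_D$. The discrete gradient of [1] is the one dual to the flux divergence [1, Remark 4.2]. The length-weighted outer normals of $K\cap D$ sum to zero, so this gradient equals $|D|^{-1}\int_{\partial D}\hat\varphi\,\mathbf n$ on $D$. In other words,

$$\nabla_h\varphi=\Pi\nabla\hat\varphi .$$

We assume, with constants independent of $h$:

**(M1)** the sub-diamonds form a shape-regular triangulation;

**(M2)** $\|\nabla\hat\varphi\|\le C\|\nabla_h\varphi\|$ for all $\varphi\in X_h$.

**Remark 3.1.** If the diamonds are triangles, then $\nabla_h\varphi=\nabla\hat\varphi$ and (M2) holds. For general polygons some such condition is necessary, although it is not listed in [1]. On a mesh of squares, the checkerboard function $\chi$ has $\nabla_h\chi=0$. Testing the scheme below with $(\chi,\chi,\chi)$ shows that it has no solution for $I=(0,0,\chi-|\Omega|^{-1}\int_\Omega\chi)$.

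By (M1) and scaling,

$$\|\varphi\|_{L^p}\simeq\|\hat\varphi\|_{L^p},\qquad\|\varphi-\hat\varphi\|\le h\|\nabla\hat\varphi\|,\qquad\|\varphi-\hat\varphi\|_{L^4}\le Ch^{1/2}\|\nabla\hat\varphi\|.\tag{3.1}$$

Let $\pi_hu\in X_h$ consist of the values at the points $x_K$ of the Scott–Zhang interpolant [22] on the sub-diamonds. The map $u\mapsto\widehat{\pi_hu}$ is locally stable and reproduces affine functions. Hence

$$\|u-\widehat{\pi_hu}\|+h\|\widehat{\pi_hu}\|_{H^1}\le Ch\|u\|_{H^1},\qquad\|u-\widehat{\pi_hu}\|_{H^1}\le Ch\|u\|_{H^2}.\tag{3.2}$$

We measure approximability by the seminorm

$$d(U)=\|U-\widehat{\pi_hU}\|_{\mathcal V}+\sum_j\big(\|Q\nabla u_j\|+\|Q(M_j\nabla u_j)\|\big).$$

It satisfies $d(U)\le C\|U\|_{\mathcal V}$ and tends to zero with $h$, uniformly on compact subsets of $\mathcal V$. Under (L), interpolation gives $d(U)\le Ch^\nu\|U\|_{H^{1+\nu}}$.

Divide $(0,T]$ into intervals $J_n=(t^{n-1},t^n]$ of length $\tau=\Delta t$. A bar denotes averaging over these intervals. Set

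$$
\varepsilon=\eta+\sqrt\tau,\qquad
\eta=\begin{cases}h&\text{under (L)},\\ h+\sup_{\|g\|\le1}d(\mathcal EA^{-1}g)&\text{otherwise}.\end{cases}
$$

In both cases $\eta\to0$ as $h\to0$, by compactness.

Let $\mathcal V_h=X_h^3/\mathbb R(1,1,1)$, and let $\mathfrak a_h$ be $\mathfrak a$ with $\nabla_h$ in place of $\nabla$. In our notation, the scheme of [1] is $v^0=Pv_0$, $w^0=Pw_0$ and

$$
\begin{aligned}
&\Big(\frac{v^n-v^{n-1}}\tau+f(v^n)+\mu w^n,B\Phi\Big)+\mathfrak a_h(U^n,\Phi)=\langle\bar I|_{J_n},\Phi\rangle\quad\forall\Phi\in\mathcal V_h,\\
&v^n=BU^n,\qquad w^n-w^{n-1}=\tau(av^n-bw^n).
\end{aligned}\tag{3.3}
$$

The step functions $U_h,v_h,w_h$ take the values $U^n,v^n,w^n$ on $J_n$. For $0\le t_0<T$, the energy error is

$$
\begin{aligned}
E_{t_0}(U,U_h)={}&\|v-v_h\|_{L^\infty(t_0,T;L^2)}+\|v-v_h\|_{L^4(t_0,T;L^4)}\\
&+\|v-\hat v_h\|_{L^2(t_0,T;H^1)}+\|\bar U-\hat U_h\|_{L^2(t_0,T;\mathcal V)}.
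\end{aligned}
$$

The last term uses $\bar U$ because $WI$ has no more time regularity than $I$. Our main result is the following.

**Theorem 3.1.** *Assume* (1.2), (M1) *and* (M2). *There is $\tau_0>0$, depending only on the kinetic parameters, such that* (3.3) *has a unique solution for $\tau\le\tau_0$. If also $\varepsilon\le\frac12$, the following statements hold.*

(i) *For fixed data, $E_0(U,U_h)+\|w-w_h\|_{L^\infty(L^2)}\to0$ as $h,\tau\to0$. In particular, $\nabla_hu_{j,h}\to\nabla u_j$ and $u_{e,h}-u_{s,h}\to u_e-u_s$ strongly in $L^2(\Omega_T)$.*

(ii) *Uniformly for all data satisfying* (1.2),

$$[v-v_h]+\|Pw-w_h\|_{L^\infty(L^2)}\le C\varepsilon,\qquad\|v-v_h\|_{L^2(\Omega_T)}\le C\varepsilon|\log\varepsilon|^{1/2}.$$

(iii) *Under* (L), *uniformly for all such data and all $0<t_0<T$,*

$$E_{t_0}(U,U_h)\le Ct_0^{-1/2}\varepsilon^{1/2}.$$

Under (L), where $\varepsilon=h+\sqrt{\Delta t}$, neither rate can be improved in general.

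**Theorem 3.2.** *Let $\Omega=(0,1)^2$, assume* (M1) *and* (M2), *and let $\varepsilon=h+\sqrt\tau$ be sufficiently small.*

(a) *Let $M_i=M_e=M_s=\mathrm{Id}$. For each mesh and time step there are data satisfying* (1.2), *with $I=0$ and $w_0=0$, such that*

$$\|v-v_h\|_{L^2(\Omega_T)}\ge c\,\varepsilon|\log\varepsilon|^{1/2}.$$

(b) *Fix $t_0<T$, let the meshes be quasi-uniform, and let*

$$M_i=\begin{pmatrix}1&\frac12\\ \frac12&1\end{pmatrix},\qquad M_e=\begin{pmatrix}1&-\frac12\\-\frac12&1\end{pmatrix},\qquad M_s=\mathrm{Id}.$$

*For each mesh and time step there are data satisfying* (1.2), *with $v_0=w_0=0$ and $I_i=I_e=0$, such that $E_{t_0}(U,U_h)\ge c\,\varepsilon^{1/2}$.*

## 4. Error estimates for the linear problem

Define $\mathcal E_h,W_h,A_h,F_h$ from $\mathfrak a_h$ as in Section 2. By (M2) and (3.1),

$$\mathfrak a_h(\Phi,\Phi)\simeq\|\hat\Phi\|_{\mathcal V}^2,\qquad\|A_h^{1/2}\varphi\|\simeq\|\hat\varphi\|_{H^1}.$$

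Thus (2.1) holds on $X_h$ with $\|A_h^{1/2}\varphi\|$ in place of the $H^1$ norm. Interpolating the map $\varphi\mapsto\hat\varphi$ gives $\|\varphi\|_{L^4}\le C\|A_h^{1/4}\varphi\|$. For discrete functions, $|||\cdot|||$ is defined with $A_h$. The discrete version of (2.2) is

$$\frac{z^n-z^{n-1}}\tau+A_hz^n=(F_h\bar I+P\bar G)|_{J_n},\qquad z^0=Pz_0,\qquad Z_h=\mathcal E_hz_h+W_h\bar I.\tag{4.1}$$

We begin with the stationary problem. Extend all forms bilinearly to complex functions. For $\zeta$ in the closed sector $\Sigma=\{|\arg\zeta|\le3\pi/4\}$, put $\rho=(1+|\zeta|)^{-1/2}$ and

$$\mathfrak a^\zeta=\mathfrak a+\zeta(B\cdot,B\cdot),\qquad|U|_\rho=\|U\|_{\mathcal V}+\rho^{-1}\|BU\|,\qquad|v|_\rho=\|v\|_{H^1}+\rho^{-1}\|v\|.$$

Define $\mathfrak a_h^\zeta$ likewise. In the next lemma only, $U$ and $U_h$ solve $\mathfrak a^\zeta(U,\cdot)=\langle I,\cdot\rangle$ and $\mathfrak a_h^\zeta(U_h,\cdot)=\langle I,\cdot\rangle$. Thus $v=BU=(\zeta+A)^{-1}FI$ and $v_h=BU_h=(\zeta+A_h)^{-1}F_hI$.

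**Lemma 4.1.** (a) *For all $\zeta\in\Sigma$ we have $\|v-v_h\|\le C\eta\|I\|$. If $I=(g,g,0)$, then $\|v-v_h\|\le C\eta\rho\|g\|$.*

(b) *For fixed $r\in(0,1]$, the quantity*

$$\sigma_r=\sup\{|U-\hat U_h|_\rho:\ \|I\|\le1,\ \zeta\in\Sigma,\ |\zeta|\le r^{-2}\}$$

*tends to zero as $h\to0$.*

(c) *If* (L) *holds and $h\le2\rho$, then*

$$|U-\hat U_h|_\rho\le Ch^{1/2}\|I\|,\qquad|\hat v_h|_\rho\le C\rho^{1/2}\|I\|,\qquad\|v-v_h\|\le Ch\rho^{1/2}\|I\|.$$

**Proof.** Testing with complex conjugates shows that both forms are uniformly coercive in modulus for $|\cdot|_\rho$. Hence $|U|_\rho+|\hat U_h|_\rho\le C\|I\|$, and the bound improves to $C\rho\|g\|$ if $I=(g,g,0)$. This proves (a) for $h>2\rho$. From now on $h\le2\rho$.

*Consistency.* For vector fields $\mathbf p,\mathbf q$,

$$(M\mathbf p,\mathbf q)-(M\Pi\mathbf p,\Pi\mathbf q)=(Q(M\mathbf p),Q\mathbf q)+(Q\mathbf p,Q(M\mathbf q))-(MQ\mathbf p,Q\mathbf q).$$

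By (3.1), $|(\psi,\varphi)-(\hat\psi,\hat\varphi)|\le Ch(\|\nabla\hat\psi\|\|\hat\varphi\|+\|\hat\psi\|\|\nabla\hat\varphi\|)$. Therefore, for $\Psi,\Phi\in\mathcal V_h$,

$$
\begin{aligned}
|\mathfrak a_h^\zeta(\Psi,\Phi)-\mathfrak a^\zeta(\hat\Psi,\hat\Phi)|&\le C\Big(d(\hat\Psi)d(\hat\Phi)+h\|\hat\Psi\|_{\mathcal V}\|\hat\Phi\|_{\mathcal V}+\frac h\rho|B\hat\Psi|_\rho|B\hat\Phi|_\rho\Big),\\
|\langle I,\Phi-\hat\Phi\rangle|&\le Ch\|I\|\,\|\hat\Phi\|_{\mathcal V}.
\end{aligned}\tag{4.2}
$$

*Energy error.* With $\Psi=\pi_hU$,

$$\mathfrak a_h^\zeta(U_h-\Psi,\Phi)=\langle I,\Phi-\hat\Phi\rangle+\mathfrak a^\zeta(U-\hat\Psi,\hat\Phi)+\mathfrak a^\zeta(\hat\Psi,\hat\Phi)-\mathfrak a_h^\zeta(\Psi,\Phi).$$

We have $d(\hat\Psi)\le Cd(U)$ and, by (3.2), $|B\hat\Psi|_\rho\le C|v|_\rho$. Coercivity, (3.2) and (4.2) give

$$|U-\hat U_h|_\rho+d(\hat U_h)\le C\,\mathsf e(U),\qquad\mathsf e(U):=d(U)+h\|I\|+\frac h\rho|v|_\rho.\tag{4.3}$$

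For $\|I\|\le1$ and $|\zeta|\le r^{-2}$, the triple $U$ solves the problem of Lemma 2.1 with $g=-\zeta v$ bounded in $L^2$. It thus stays in a compact subset of $\mathcal V$, which proves (b).

*Duality.* Let $Z,Z_h$ be the stationary solutions for the stimulus $(g',g',0)$, where $\|g'\|=1$. Symmetry of the forms gives

$$
\begin{aligned}
(v-v_h,g')={}&\mathfrak a^\zeta(U-\hat U_h,Z-\hat Z_h)-\langle I,Z_h-\hat Z_h\rangle-(v_h-\hat v_h,g')\\
&+\mathfrak a_h^\zeta(U_h,Z_h)-\mathfrak a^\zeta(\hat U_h,\hat Z_h).
\end{aligned}
$$

Use (4.2), (4.3), $|\hat Z_h|_\rho\le C\rho$, $|\hat v_h|_\rho\le|v|_\rho+C\mathsf e(U)$ and $h\le\mathsf e(Z)$. We obtain

$$|(v-v_h,g')|\le C\big(\mathsf e(U)\mathsf e(Z)+h\rho\|I\|+h|v|_\rho\big).\tag{4.4}$$

Note that $Z=\mathcal EA^{-1}g''$ with $g''=A(\zeta+A)^{-1}g'$, and that $\|g''\|\le C$.

*The case of measurable conductivities.* Here $\mathsf e(Z)\le C\eta$ by the definition of $\eta$. Moreover $\mathsf e(U)\le C\|I\|$ in general, and $\mathsf e(U)\le C\rho\|g\|$ if $I=(g,g,0)$. So (a) follows from (4.4).

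*The case* (L). The spectral theorem gives $\|g''\|_{H^{\nu-1}}\le C\rho^{1-\nu}$. By (2.4),

$$\mathsf e(Z)\le C(h^\nu\rho^{1-\nu}+h)\le C(h\rho)^{1/2}.$$

The same bound, multiplied by $\|g\|$, holds for $\mathsf e(U)$ when $I=(g,g,0)$. Then (4.4) gives the second claim of (a).

For general $I$, (2.5) gives $|v|_\rho\le C\rho^{1/2}\|I\|$. It also shows that the spectral component of $FI$ in $[4^n,4^{n+1})$ has $L^2$ norm at most $C2^{n/2}\|I\|$. Since $\nu>1/2$,

$$\|\zeta v\|_{H^{\nu-1}}\le C\|I\|\sum_{n\ge0}2^{n(\nu-1/2)}\min(1,4^{-n}\rho^{-2})\le C\rho^{1/2-\nu}\|I\|.$$

By (2.4), $\mathsf e(U)\le C(h^\nu\rho^{1/2-\nu}+h\rho^{-1/2})\|I\|\le Ch^{1/2}\|I\|$. Now (4.3) and (4.4) give (c), and with it the first claim of (a). □

**Lemma 4.2.** *Let $Z$ and $Z_h$ solve* (2.2) *and* (4.1), *and let $\varepsilon\le\frac12$.*

(a) *The function $z_h$ satisfies* (2.10), *even with $\|z_0\|$ replaced by $\|(1+\tau A_h)^{-1/2}Pz_0\|$.*

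(b) *We have $\|e^{-tA}(1-P)\|_{L^2\to L^2}\le C\eta k(t)$ and*

$$[z-z_h]\le C\varepsilon\big(\|z_0\|+\|I\|_T+\|G\|_{L^1(L^2)}\big).$$

(c) *For fixed data, $E_0(Z,Z_h)\to0$ as $h,\tau\to0$.*

(d) *If* (L) *holds, $z_0=0$ and $G=0$, then $E_0(Z,Z_h)\le C\varepsilon^{1/2}\|I\|_T$.*

**Proof.** *Stability.* The scalar energy estimate used for (2.10) also holds for the implicit Euler method. For the initial value we use $(1+\tau\lambda)^{-n}\le(1+\tau\lambda)^{-1/2}$ for $n\ge1$, and $\lambda\tau\sum_{n\ge1}(1+\tau\lambda)^{-2n}=(2+\tau\lambda)^{-1}$. The proof of (2.10) then gives (a).

*The case $I=0$.* Represent both semigroups by contour integrals over $\partial\Sigma$. Lemma 4.1(a) yields

$$\|e^{-tA}-e^{-tA_h}P\|_{L^2\to L^2}\le C\eta\int_0^\infty e^{-crt}r^{-1/2}dr=C\eta k(t).$$

This contains the first claim of (b). Put $S=(1+\tau A_h)^{-1}$. For $j\ge1$ and $\max(0,j-2)\tau<t\le j\tau$ we have the elementary bound

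$$\sup_{\lambda\ge0}|(1+\tau\lambda)^{-j}-e^{-t\lambda}|\le C/j\le C(\tau/t)^{1/2}.$$

Hence $\|e^{-tA}-S^jP\|_{L^2\to L^2}\le C\varepsilon k(t)$ for such $t$. Compare Duhamel's formula with $z^n=S^nPz_0+\sum_{l\le n}S^{n-l+1}\int_{J_l}PG$. For $t\in J_n$,

$$\|z(t)-z_h(t)\|\le C\varepsilon\big(k(t)\|z_0\|+(k*\|G\|)(t)\big)+\int_{J_n}\|G\|.$$

The last term, as a function of $t$, has $L^2$ norm at most $\sqrt\tau\|G\|_{L^1(L^2)}$. By (2.8), (b) holds when $I=0$.

*The case $z_0=0$, $G=0$: time discretization.* Extend $I$ by zero to $\mathbb R$. Let $x'+A_hx=F_hI$ with $x=0$ for $t\le0$, and put $X=\mathcal E_hx+W_hI$. Consider the scalar problem $y'+\lambda y=\phi$, $y(0)=0$, and its implicit Euler step function $y_\tau$. We claim that

$$\|y-y_\tau\|_{L^\infty}+\lambda^{1/2}\|y-y_\tau\|_{L^2}\le C\min(\lambda^{-1/2},\tau^{1/2})\|\phi\|_{L^2}.$$

For $\lambda\tau\ge1$ this is stability. For $\lambda\tau<1$, the nodal error solves the scheme with source $\lambda(y(t^n)-\bar y|_{J_n})$. The $L^2$ norm of this source is at most $\lambda\tau\|y'\|_{L^2}\le\lambda\tau\|\phi\|_{L^2}$. Stability and $|y(t)-y(t^n)|\le\tau^{1/2}\|y'\|_{L^2(J_n)}$ prove the claim. Summing over the eigenvalues of $A_h$ gives

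$$\|x-z_h\|_T\le C\sqrt\tau\|I\|_T,\qquad|||x-z_h|||\le C\|(\tau^{-1}+A_h)^{-1/2}F_hI\|_T.\tag{4.5}$$

*The same case: space discretization.* The Fourier transforms in time of $Z$ and $X$ are the stationary solutions of Lemma 4.1 with $\zeta=\mathrm i\omega$. Plancherel's theorem gives $\|z-x\|_T\le C\eta\|I\|_T$. Together with (4.5), this completes (b).

Now let $\|I\|_T=1$ and $h+\sqrt\tau\le r\le1$. Let $\beta_r$ be the operator norm of $(r^{-2}+A)^{-1/2}F$. By compactness, $\beta_r\to0$ as $r\to0$. Under (L), $\beta_r\le Cr^{1/2}$ by (2.5). The stationary solutions at $\zeta=r^{-2}$ show that the operator norm of $(r^{-2}+A_h)^{-1/2}F_h$ is at most $C(\beta_r+\sigma_r)$. Writing them as $\mathcal Ev+WI$ and $\mathcal E_hv_h+W_hI$, we get the same bound for the map $I\mapsto WI-\widehat{W_hI}\in\mathcal V$. In particular, (4.5) gives $|||x-z_h|||\le C(\beta_r+\sigma_r)$.

Split $Z$ and $X$ into the parts with time frequencies $|\omega|>r^{-2}$ and $|\omega|\le r^{-2}$, marked by $\sharp$ and $\flat$. On the first set,

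$$|\mathrm i\omega+\lambda|\ge c(r^{-2}+\lambda),\qquad\int_{|\omega|>r^{-2}}\frac{d\omega}{\omega^2+\lambda^2}\le\frac C{r^{-2}+\lambda}.$$

Apply Plancherel's theorem and Cauchy–Schwarz to each eigenmode. This gives

$$|||z^\sharp|||+|||x^\sharp|||+\|Z^\sharp-\hat X^\sharp\|_{L^2(\mathcal V)}\le C(\beta_r+\sigma_r).$$

On the second set $h\le2\rho$, and Plancherel's theorem gives $\|Z^\flat-\hat X^\flat\|_{L^2(\mathcal V)}\le\sigma_r$. Fourier inversion, Cauchy–Schwarz, Lemma 4.1 and (3.1) give

$$\|z^\flat-x^\flat\|_{L^\infty(L^2)}+\|z^\flat-\hat x^\flat\|_{L^\infty(L^2)}\le\begin{cases}C\eta/r&\text{in general},\\Chr^{-1/2}&\text{under (L)}.\end{cases}$$

By (3.1) and the Hilbert-valued embedding $H^{1/4}(\mathbb R)\subset L^4(\mathbb R)$,

$$\|x^\flat-\hat x^\flat\|_{L^4(\Omega_T)}\le Ch^{1/2}\|\hat x^\flat\|_{H^{1/4}(\mathbb R;H^1)}\le\begin{cases}C(h/r)^{1/2}&\text{in general},\\Ch^{1/2}&\text{under (L)}.\end{cases}$$

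The last bound uses the second estimate of Lemma 4.1(c). The $L^4(\Omega_T)$ norms of $z^\flat-\hat x^\flat$, $z^\sharp$, $x^\sharp$ and $x-z_h$ are controlled through (2.1). Finally, time averaging is a contraction, and $\bar X-Z_h=\mathcal E_h(\bar x-z_h)$.

Under (L), the choice $r=\varepsilon$ proves (d), because $\sigma_r\le Ch^{1/2}$. In general we have shown

$$E_0(Z,Z_h)\le C\big(\beta_r+\sigma_r+\eta/r+(h/r)^{1/2}\big).$$

Letting $h,\tau\to0$ and then $r\to0$ proves (c) for data $(0,I,0)$.

*General data.* The error $E_0(Z,Z_h)$ is a seminorm of the data, bounded uniformly in $h$ and $\tau$. By density we may assume $G\in L^2(\Omega_T)$ and $z_0=A^{-1}g$. A source in $L^2(\Omega_T)$ can be included in the stimulus, so only the data $(A^{-1}g,0,g)$ remain. For these, $z=A^{-1}g$ is constant and

$$z^n=A_h^{-1}Pg+S^n(PA^{-1}g-A_h^{-1}Pg).$$

Convergence follows from Lemma 4.1 at $\zeta=0$, (3.1) and (a). □

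## 5. Convergence of the scheme

**Proof of Theorem 3.1.** *Well-definedness and a priori estimates.* Put $N_h=f(v_h)+\mu w_h$. The first equation of (3.3) is (4.1) with data $(v_0,I,-N_h)$. Substitute $w^n=(w^{n-1}+\tau av^n)/(1+\tau b)$. For small $\tau$, each step becomes an equation for a continuous strongly monotone map on $X_h$, so it has exactly one solution.

Test with $v^n$ and $w^n$. In the first step, use

$$2(v^0,v^1)\le\|(1+\tau A_h)^{-1/2}v^0\|^2+\|v^1\|^2+\tau\|A_h^{1/2}v^1\|^2.$$

The discrete Gronwall inequality, (2.1) and Lemma 4.2(a) give, as in Lemma 2.3,

$$|||v_h|||+\|w_h\|_{L^\infty(L^2)}+\|v_h\|_{L^3(L^6)}+\|N_h\|_{L^1(L^2)}+\|m_{v_h}\|_{2,1}^{1/2}\le C\Theta_h,\tag{5.1}$$

where $\Theta_h=\|(1+\tau A_h)^{-1/2}Pv_0\|+\|w_0\|+\|I\|_T\le R$.

*Proof of* (ii). Put $y=\|v-v_h\|$, which is bounded by $C$. The differences $q^n=Pw(t^n)-w^n$ satisfy $q^0=0$ and

$$(1+b\tau)q^n-q^{n-1}=a\int_{J_n}(Pv-v_h)\,dt-b\int_{J_n}P(w-w(t^n))\,dt.$$

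Since $\|\partial_tw\|\le C$, it follows that

$$\|(Pw-w_h)(t)\|\le C\tau+C\int_0^ty.\tag{5.2}$$

Let $z$ solve the continuous problem (2.2) with data $(v_0,I,-N_h)$. Its discrete counterpart is exactly $v_h$. By Lemma 4.2(b) and (5.1), $[z-v_h]\le C\varepsilon$. Moreover,

$$(v-z)(t)=-\int_0^te^{-(t-t')A}\Big(f(v)-f(v_h)+\mu(Pw-w_h)+\mu(1-P)w\Big)dt'.$$

For the first difference we use Lemma 2.2 and

$$\|f(v)-f(v_h)\|_{L^1(\Omega)}\le C(1+m_v+m_{v_h})\,y.$$

For the next term we use (5.2), and for the last one Lemma 4.2(b). The result is

$$y\le y_0+k*(my),\qquad y_0=\|z-v_h\|+C\varepsilon,\qquad m=C(1+m_v+m_{v_h}).$$

By (2.11) and (5.1), $\|m\|_{2,1}\le C$. Lemma 2.4 and (2.8) give

$$[y]\le[y_0]+C\|m\|_{2,1}[y_0]\le C\varepsilon.$$

The remaining claims of (ii) follow from (5.2) and (2.9).

*A comparison estimate.* Let $t_*=t^{n_*}$ be a grid time. Suppose that $Z_h$ satisfies (4.1) for $n>n_*$, with stimulus $I$ and with $G=-N$ taken from the exact solution. Put $\xi=z_h-v_h$ and $\chi=v-z_h$. Write

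$$f(v)-f(v_h)=(\kappa-c_0)(\chi+\xi),\qquad0\le\kappa\le C(1+v^2+v_h^2).$$

Then $\|\kappa\|_T\le C$ and $\kappa(\chi+\xi)\xi\ge-\kappa\chi^2/4$. Also $(w-w_h,\xi)=(Pw-w_h,\xi)$, which is controlled by (ii). Testing the equation for $\xi$ with $\xi^n$ yields

$$\|\xi^n\|^2-\|\xi^{n-1}\|^2+2\tau\|A_h^{1/2}\xi^n\|^2\le C_1\tau\|\xi^n\|^2+C\int_{J_n}\!\int_\Omega(1+\kappa)\chi^2+C\tau\varepsilon^2,$$

where $C_1$ depends only on $c_0$. Apply the discrete Gronwall inequality, Hölder's inequality and (2.1). Since $Z_h-U_h=\mathcal E_h\xi$ after $t_*$,

$$E_{t_*}(U,U_h)\le C\big(E_{t_*}(U,Z_h)+\|\xi^{n_*}\|+\varepsilon\big).\tag{5.3}$$

*Proof of* (i). Take $t_*=0$ and let $Z_h$ solve (4.1) with the fixed data $(v_0,I,-N)$. Then $\xi^0=0$, so (5.3) and Lemma 4.2(c) give $E_0(U,U_h)\to0$. The other claims follow from (ii) and (3.1), because $P$, $\Pi$ and time averaging converge strongly to the identity.

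*Proof of* (iii). If $\tau>t_0/2$, the a priori estimates suffice. Otherwise, let $\phi(t)$ vanish for $t\le t_0/8$, equal $1$ for $t\ge t_0/4$, and be affine in between. Then $\phi U$ solves (2.2) with data $(0,\tilde I,0)$, where

$$\tilde I=\phi I+(g,g,0),\qquad g=\phi'v-\phi N.$$

Lemma 2.5 gives $\|\tilde I\|_T\le Ct_0^{-1/2}$. By Lemma 4.2(d), the corresponding discrete solution satisfies $E_0(\phi U,Z_h)\le Ct_0^{-1/2}\varepsilon^{1/2}$.

Since $[y]\le C\varepsilon$, there is $t\in(t_0/4,t_0/2)$ with $y(t)\le C\varepsilon t_0^{-1/2}$. Choose $n_*$ with $t\in J_{n_*}$. Then $t_0/4\le t_*\le t_0$ and $\|\xi^{n_*}\|\le Ct_0^{-1/2}\varepsilon^{1/2}$. After $t_*$ we have $\phi=1$, so (5.3) applies and proves (iii). □

## 6. Sharpness of the rates

**Proof of Theorem 3.2(a).** Put $\Lambda=|\log\varepsilon|^{1/2}$ and $\ell=\delta\varepsilon$. The small number $\delta$ will be fixed at the end, and the constants below do not depend on it. Take $I=0$, $w_0=0$ and

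$$v_0=\frac R{\sqrt\pi\,\ell}\mathbf 1_{\mathcal B},$$

where $\mathcal B\subset\Omega$ is a disc with radius $\ell$ and centre $x_0$.

If $h\ge\sqrt\tau$, we use (M1) to place $\mathcal B$ inside a control volume of area at least $ch^2$. Then $\|Pv_0\|\le C\delta$. If $h<\sqrt\tau$, then for $\varphi\in X_h$,

$$|(v_0,\varphi)|\le\|v_0\|_{L^{6/5}}\|\varphi\|_{L^6}\le C\ell^{2/3}\tau^{-1/3}\|(1+\tau A_h)^{1/2}\varphi\|.$$

In both cases

$$\Theta_h\le C\delta^{2/3}.\tag{6.1}$$

Let $z$ and $z_h$ solve (2.2) and (4.1) with data $(v_0,0,0)$. We estimate $v-z$, $z-z_h$ and $z_h-v_h$ in turn.

*The exact solution.* Let $A_0=-\frac12\Delta$ with Neumann conditions. On a Neumann eigenfunction of $-\Delta$ with eigenvalue $\lambda$, minimization of $\mathfrak a$ shows that $A$ acts as

$$1+\frac{\lambda(\lambda+2\gamma)}{2\lambda+3\gamma}.$$

Hence $A-A_0$ is bounded on $L^2$. Put $Y=e^{-tA_0}v_0$, and let $V$ solve $V'+A_0V+\mu V^3=0$ with $V(0)=v_0$. The comparison principle and the heat kernel bounds give

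$$0\le V\le Y,\qquad\|Y(t)\|_{L^p}\le C\ell(t+\ell^2)^{-(1-1/p)}.$$

The pair $(V,0)$ solves the system for $(v,w)$ up to residuals bounded in $L^2(\Omega)$ by $C(\|V\|+\|V\|_{L^4}^2)$. The time integral of this bound is at most $C\ell$. The energy estimate, with $f'\ge-c_0$, and its linear analogue therefore give

$$\|v-V\|_{L^\infty(L^2)}+\|z-Y\|_{L^\infty(L^2)}\le C\ell,\qquad[v]\le C\ell.\tag{6.2}$$

By reflection, the Neumann heat kernel of the square dominates the free Gaussian kernel. Since $V\le C/\ell$, comparison gives $V\ge e^{-Ct/\ell^2}Y\ge c/\ell$ on $\mathcal B\times(0,\ell^2)$. For $2\ell^2\le t\le\min(T,1)$ and $|x-x_0|\le\sqrt t$, we obtain

$$(Y-V)(t,x)=\mu\int_0^t\big(e^{-(t-t')A_0}V^3(t')\big)(x)\,dt'\ge c\ell/t.$$

Thus $\|(Y-V)(t)\|\ge c\ell t^{-1/2}$ on this time interval. Together with (6.2), this gives for small $\varepsilon$

$$\|v-z\|_T\ge c\delta\varepsilon\Lambda-C\varepsilon.\tag{6.3}$$

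*The linear error.* Split $v_0=g_1+g_2$ with $g_1=e^{-(\varepsilon/\delta)^2A}v_0$. Lemma 2.2 gives $\|g_1\|\le C\delta^2$. By Lemma 4.2(b) and (2.9), $g_1$ contributes at most $C\delta^2\varepsilon\Lambda$ to $\|z-z_h\|_T$.

The spectral theorem gives $\|A^{-1/2}g_2\|\le C\varepsilon/\delta$. By (3.1),

$$\|A_h^{-1/2}Pg_2\|\le C(\|g_2\|_{H^{-1}}+h\|g_2\|)\le C\varepsilon/\delta.$$

These two quantities bound the $L^2(\Omega_T)$ norms of the continuous and discrete evolutions of $g_2$. Hence

$$\|z-z_h\|_T\le C\delta^2\varepsilon\Lambda+C\varepsilon/\delta.\tag{6.4}$$

*The discrete nonlinearity.* By (6.2) and Theorem 3.1(ii), $[v_h]\le C\varepsilon$. Consequently $\|v_h\|_{L^1(L^2)}+\|w_h\|_{L^\infty(L^2)}\le C\varepsilon$. Write $N_h=G_1+G_3$, where $G_3=f(v_h)\mathbf 1_{\{|v_h|>1\}}$. Then $\|G_1\|_{L^1(L^2)}\le C\varepsilon$. By (5.1), (6.1) and (2.8),

$$\|G_3\|_{L^1(L^2)}\le C\delta^2,\qquad\|G_3\|_{L^1(\Omega_T)}\le C\int_0^Tm_{v_h}\|v_h\|\,dt\le C\delta^{4/3}\varepsilon.$$

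The function $z_h-v_h$ solves (4.1) with data $(0,0,G_1+G_3)$. By stability, $G_1$ contributes at most $C\varepsilon$ in $L^2(\Omega_T)$. By Lemma 2.2 and (2.8), the continuous response to $G_3$ has norm $[\,\cdot\,]$ at most $C\delta^{4/3}\varepsilon$. By Lemma 4.2(b), the same holds for the discrete response. Now (2.9) gives

$$\|z_h-v_h\|_T\le C\delta^{4/3}\varepsilon\Lambda+C\varepsilon.\tag{6.5}$$

Combining (6.3)–(6.5), we find

$$\|v-v_h\|_T\ge(c\delta-C\delta^{4/3})\varepsilon\Lambda-C\varepsilon/\delta.$$

It remains to fix $\delta$ small and then take $\varepsilon$ small. □

**Proof of Theorem 3.2(b).** *A boundary source.* Let $I^0=(0,0,\cos\pi x_1)$. Since $M_i+M_e=2\,\mathrm{Id}$, we have $WI^0=(p_0,p_0,q_0)\cos\pi x_1$, where

$$2\pi^2p_0+\gamma(p_0-q_0)=0,\qquad\pi^2q_0-\gamma(p_0-q_0)=1.$$

In particular $p_0\ne0$. For $0<r<1$ put $\varphi_r=\sin(\pi x_1)(1-x_2/r)_+$. Formula (2.7) and direct computation give

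$$\langle FI^0,\varphi_r\rangle=-\frac{\pi p_0}4,\qquad\|\varphi_r\|\le Cr^{1/2},\qquad\|\varphi_r\|_{H^1}\le Cr^{-1/2}.$$

*A short pulse.* Let $J=(T-\ell^2,T)\subset(t_0,T)$ with $\ell<1$. Take zero initial values and $I=0$ before $J$. Let $I=R\ell^{-1}I^0$ on the first half of $J$ and $I=-R\ell^{-1}I^0$ on the second half. Then (1.2) holds, and the solution vanishes before $J$. The energy estimate and (2.5) give

$$|||v|||^2\le C\ell^{-1}\int_J\|v\|^{1/2}\|v\|_{H^1}^{1/2}dt\le C\ell^{1/2}|||v|||.$$

Hence $|||v|||+\|N\|_{L^1(L^2)}\le C\ell^{1/2}$. Test the equation with $\varphi_r$ and integrate over the first half of $J$. This yields

$$c\ell\le C\ell^{1/2}r^{1/2}+C\ell r^{-1/2}\|v\|_{L^2(J;H^1)}.$$

Choosing $r$ to be a small fixed multiple of $\ell$, we obtain

$$\|v\|_{L^2(J;H^1)}\ge c\ell^{1/2}.\tag{6.6}$$

*Choice of the pulse length.* Write $E=E_{t_0}(U,U_h)$. If $\sqrt\tau\ge h$, take $\ell=\sqrt\tau$. Then $\bar I=0$, so $U_h=0$ and $E\ge c\tau^{1/4}$.

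If $h>\sqrt\tau$, take $\ell=\delta h$. The inverse inequality gives

$$\|\hat v_h\|_{L^2(J;H^1)}\le Ch^{-1}\ell\,\|v_h\|_{L^\infty(J;L^2)}\le C\delta(\ell^{1/2}+E).$$

By (6.6), $c\ell^{1/2}\le E+C\delta(\ell^{1/2}+E)$. For a small fixed $\delta$ this gives $E\ge ch^{1/2}$. In both cases $E\ge c\varepsilon^{1/2}$. □

## 7. The optimal control problem

Fix $v_0,w_0,I_i,I_e$ in $L^2$, with $\int_\Omega(I_i-I_e)\,dx=0$ for a.e. $t$. Let $\Omega_o,\Omega_c\subset\Omega$ be the observation and control regions. Let $\mathcal U$ be the space of all $I_s\in L^2(\Omega_T)$ that vanish outside $\Omega_c$ and have zero spatial mean. The cost functional of [1] is

$$\mathcal J(I_s)=\frac12\int_0^T\!\!\int_{\Omega_o}v^2\,dx\,dt+\frac\alpha2\|I_s\|_T^2,\qquad\alpha>0.$$

Define $\mathcal J_h$ by replacing $v$ with $v_h$. Following Hinze [15], we minimize both functionals over $\mathcal U$.

**Corollary 7.1.** *Under the mesh and step size assumptions of Theorem 3.1, $\mathcal J_h$ has a minimizer. Every minimizer $I_{s,h}$ satisfies*

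$$\big|\mathcal J_h(I_{s,h})-\inf_{\mathcal U}\mathcal J\big|\le C\varepsilon,\qquad\mathcal J(I_{s,h})\le\inf_{\mathcal U}\mathcal J+C\varepsilon,$$

*where $C$ also depends on $\alpha$.*

**Proof.** The state $v_h$ depends continuously on finitely many averages of $I_s$. Thus $\mathcal J_h$ is weakly lower semicontinuous and coercive, and it has a minimizer. By comparison with $I_s=0$, both problems can be restricted to one ball that is independent of $h$ and $\tau$. On this ball, Theorem 3.1(ii) gives

$$|\mathcal J-\mathcal J_h|\le C\|v-v_h\|_{L^1(L^2)}\le C[v-v_h]\le C\varepsilon.$$

Both claims follow. □

## 8. Conclusion

On regular meshes with a coercive discrete gradient, the subsequential convergence of [1, Theorem 4.1] becomes strong convergence, with error bounds that are uniform on balls of the same $L^2$ data. For Lipschitz conductivities, the orders are $\varepsilon|\log\varepsilon|^{1/2}$ in $L^2(\Omega_T)$ and $\varepsilon^{1/2}$ in the energy norm away from $t=0$, where $\varepsilon=h+\sqrt{\Delta t}$. Both orders are attained by examples with constant conductivities.

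We do not claim that the factor $t_0^{-1/2}$ is optimal, nor that the modulus $\eta$ is optimal for measurable conductivities. The proofs rely on two-dimensional embeddings and do not cover three dimensions, where $L^2$ data are supercritical for the cubic current.
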